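# THE DUALITY GAP OF A TRAINED GAN: A SHARP UNIFORM GENERALIZATION ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The duality gap measures how far a generative adversarial network (GAN) is from equilibrium. Its known generalization error bound concerns a discriminator and a generator fixed before the samples are drawn, so it does not apply to the output of training. This paper proves a bound for all pairs simultaneously, with unbounded Gaussian noise, in terms of the separate Rademacher complexities of the two players. With $m$ noise samples, uniformity costs a factor of order $\log m/\log\log m$. We show that this factor is necessary, even for fixed classes in fixed dimension. The main tool is an optimal chain rule for Rademacher complexity.

## 1 INTRODUCTION

A GAN (Goodfellow et al., 2014) is a zero-sum game between a discriminator $f\in\mathcal F$ and a generator $g\in\mathcal G$, with payoff

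$$V(f,g)=E_{x\sim p_{data}}[\phi(f(x))]+E_{z\sim p_z}[\phi(1-f(g(z)))],$$

where $p_z$ is a standard Gaussian distribution. The duality gap $DG(f^*,g^*)$ adds up what the two players could gain by deviating from $(f^*,g^*)$.

The paper *DG-GAN: The GAN with the Duality Gap*, cited below as DG-GAN, proposes to minimize the empirical gap $\widehat{DG}$, computed from $n$ data points $X$ and $m$ noise points $Z$. Its main result, Theorem 4.1, bounds $|DG-\widehat{DG}|$ by three Rademacher complexities,

$$\widehat{\mathcal R}_X(\mathcal F),\qquad \widehat{\mathcal R}_{g^*(Z)}(\mathcal F),\qquad \widehat{\mathcal R}_Z(\mathcal G),$$

and two deviation terms. One deviation term is proportional to a bound $B_Z$ on the noise.

Two problems remain. The first is that Gaussian noise is unbounded. The second is that the proof holds one player fixed while taking a supremum over the other. After training, both players depend on $Z$, and together they may fit noise that neither can fit alone. We determine how large this effect can be.

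Our contributions are the following.

- We extend the bound to all pairs simultaneously and remove $B_Z$. The two noise complexities are multiplied by at most $O(\log m/\log\log m)$.
- We prove that this factor is optimal. There are fixed classes for which all three complexities and the empirical gap of a sample-dependent pair are $O(m^{-1/2})$, while its true gap is larger by this factor.
- We prove a chain rule with an optimal trade-off between the complexities of the two players. It charges each generator only for the complexity of $\mathcal F$ on that generator's own outputs.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the upper bounds and Section 5 the lower bounds. The longer proofs are in Appendix A.

## 2 RELATED WORK

Grnarova et al. (2018) used the duality gap to monitor GANs and estimated it on held-out samples. Arora et al. (2017), Zhang et al. (2018) and Jiang et al. (2019) proved generalization bounds for distances defined by a discriminator class. Ji & Liang (2018) treated two fixed distributions with unbounded sub-Gaussian support.

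A bound for all pairs leads to the composite class $\mathcal F\circ\mathcal G$. Maurer (2016b) handled a single outer function by vector contraction. Maurer (2016a) gave a Gaussian chain rule for a class of outer functions, and Chu & Raginsky (2023) gave a Rademacher counterpart. These two rules need an additional complexity of the increments of $\mathcal F$.

The closest result is the chain rule of Tripuraneni et al. (2020). Up to constants and a lower-order term, it bounds the Gaussian complexity $\widehat{\mathfrak G}$ of the composition by

$$\log m\cdot\Big(\sup_g\widehat{\mathfrak G}_{g(Z)}(\mathcal F)+L_{\mathcal F}\widehat{\mathfrak G}_Z(\mathcal G)\Big).$$

Our rule uses Rademacher complexities, which are never larger up to a constant. It can remove the logarithm from the generator term altogether, or lower both factors to $\log m/\log\log m$. It also dispenses with the supremum over $g$, and it has matching lower bounds.

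The upper bound rests on the theorem of Bednorz & Latała (2014) and on generic chaining (Talagrand, 2014). The idea of applying the former to the inner class appears in Chu & Raginsky (2023). The interpolation norm we use for Rademacher sums comes from Montgomery-Smith (1990). The lower bound uses the classical device of testing equality by short random fingerprints.

## 3 THE DUALITY GAP

Throughout, $\phi$ is $\rho$-Lipschitz. Each $f:\mathbb R^D\to\mathbb R$ in $\mathcal F$ is $L_{\mathcal F}$-Lipschitz, each $g:\mathbb R^k\to\mathbb R^D$ in $\mathcal G$ is $L_{\mathcal G}$-Lipschitz, and both classes are bounded at the origin. The data satisfy $\|x\|_2\le B_X$. The samples $X=(x_1,\dots,x_n)$ and $Z=(z_1,\dots,z_m)$ are i.i.d. from $p_{data}$ and $p_z=N(0,I_k)$. We write $p_g$ for the law of $g(z)$. The letters $c,C$ denote positive absolute constants.

**Definition 3.1.** *(Duality gap) Let $\widehat V$ be $V$ with both expectations replaced by sample means. Then*

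$$DG(f^*,g^*)=\sup_fV(f,g^*)-\inf_gV(f^*,g),\qquad \widehat{DG}(f^*,g^*)=\sup_f\widehat V(f,g^*)-\inf_g\widehat V(f^*,g).$$

**Definition 3.2.** *($\mathcal F$-distance)* $d_{\mathcal F,\phi}(p_{data},p_g)=\sup_fV(f,g)-2\phi(1/2)$.

If $\phi$ is concave and $p_{g_0}=p_{data}$ for some $g_0\in\mathcal G$, then

$$V(f,g_0)\le2\phi(1/2)\quad\text{for every }f.\tag{1}$$

In that case the duality gap dominates the $\mathcal F$-distance, as observed in DG-GAN.

## 4 THE GENERALIZATION ERROR BOUND FOR TRAINED PAIRS

**Definition 4.1.** *(Rademacher complexity) For bounded $S\subset\mathbb R^N$, put $b(S)=E\sup_{s\in S}\langle\epsilon,s\rangle$, where $\epsilon$ is uniform on $\{\pm1\}^N$. For a class $\mathcal H$ and points $Y=(y_1,\dots,y_m)$, put*

$$\widehat{\mathcal R}_Y(\mathcal H)=\tfrac1m\,b\big(\{(h(y_1),\dots,h(y_m)):h\in\mathcal H\}\big),\qquad \mathcal R_{m,\mu}(\mathcal H)=E_{Y\sim\mu^m}\widehat{\mathcal R}_Y(\mathcal H).$$

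For the vector-valued class $\mathcal G$, this uses one sign for each output coordinate of each sample. For $K\ge2$ and $\delta\in(0,1)$, write

$$J_K=1+\frac{\log m}{\log K},\qquad \mathcal E_X=\widehat{\mathcal R}_X(\mathcal F)+L_{\mathcal F}B_X\sqrt{\frac{\log(2/\delta)}n},\qquad \mathcal E_Z=L_{\mathcal F}L_{\mathcal G}\sqrt{\frac{\log(2/\delta)}m}.$$

**Theorem 4.1.** *With probability at least $1-\delta$, simultaneously for all $(f^*,g^*)\in\mathcal F\times\mathcal G$ and all $K\ge2$,*

$$|DG-\widehat{DG}|\le C\rho\Big[\mathcal E_X+J_K\sup_g\widehat{\mathcal R}_{g(Z)}(\mathcal F)+KL_{\mathcal F}\widehat{\mathcal R}_Z(\mathcal G)+\mathcal E_Z\Big].\tag{2}$$

*In particular, for $m\ge16$, both $J_K$ and $K$ can be replaced by*

$$\Lambda_m=\frac{\log m}{\log\log m}.$$

*For a pair fixed in advance, both can be replaced by $1$, and the supremum by $\widehat{\mathcal R}_{g^*(Z)}(\mathcal F)$.*

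The last statement is the fixed-pair bound of DG-GAN, now without $B_Z$. The uniform statement comes from the following chain rule. For $t=(t_1,\dots,t_m)\in(\mathbb R^D)^m$, write $f(t)=(f(t_1),\dots,f(t_m))$ and $\mathcal F(t)=\{f(t):f\in\mathcal F\}$. Let $\mathcal F(T)=\bigcup_{t\in T}\mathcal F(t)$.

**Lemma 4.1.** *There is an absolute constant $C_0$ such that, for all bounded $T\subset(\mathbb R^D)^m$ and all $K\ge2$,*

$$E\sup_{f\in\mathcal F,\,t\in T}\Big[\langle\epsilon,f(t)\rangle-C_0J_K\,b(\mathcal F(t))\Big]\le C_0KL_{\mathcal F}\,b(T).\tag{3}$$

*Consequently,*

$$b(\mathcal F(T))\le C_0J_K\sup_{t\in T}b(\mathcal F(t))+C_0KL_{\mathcal F}\,b(T).\tag{4}$$

The penalty in (3) depends on $t$. This gives a bound that adapts to the generator found by training.

**Theorem 4.2.** *Fix $K\ge2$. With probability at least $1-\delta$, all $f$ and $g$ satisfy $|V(f,g)-\widehat V(f,g)|\le\mathcal E(g)$, where*

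$$\mathcal E(g)=C\rho\Big[\mathcal E_X+J_K\big(\widehat{\mathcal R}_{g(Z)}(\mathcal F)+\mathcal R_{m,p_g}(\mathcal F)+\mathcal E_Z\big)+KL_{\mathcal F}\mathcal R_{m,p_z}(\mathcal G)\Big].$$

*If (1) holds, then on the same event every pair satisfies*

$$d_{\mathcal F,\phi}(p_{data},p_{g^*})\le\widehat{DG}(f^*,g^*)+\mathcal E(g^*)+\mathcal E(g_0).\tag{5}$$

Inequality (5) justifies using the empirical gap as a loss function. It evaluates the complexity of $\mathcal F$ only on the data, the trained generator and the true generator.

For completeness, we also give a uniform version of the network bound in DG-GAN (their Theorem 4.2). Let $\mathcal F$ and $\mathcal G$ consist of bias-free networks with depths $H,H'$ and with all layer dimensions at most $d_f,d_g$. The activations are fixed, 1-Lipschitz and zero at the origin. The matrices have spectral norms at most $B_i,B_i'$. Put $L_{\mathcal F}=\prod B_i$, $L_{\mathcal G}=\prod B_i'$ and $p=d_f^2H+d_g^2H'$.

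**Proposition 4.1.** *For these networks, with probability at least $1-\delta$, all pairs satisfy*

$$|DG-\widehat{DG}|\le C\rho L_{\mathcal F}\left[B_X\sqrt{\frac{d_f^2H\log(3H)+\log\frac2\delta}{n}}+L_{\mathcal G}\sqrt{\frac{p\log(3k(H+H'))+\log\frac2\delta}{m}}\right].$$

This proposition needs only known tools: Dudley's integral and the isoperimetric argument of Bubeck & Sellke (2021). It counts parameters, whereas Theorems 4.1 and 4.2 use the actual complexities of arbitrary classes.

## 5 THE OPTIMALITY OF THE BOUND

The next theorem shows that training can really lose the factor $\Lambda_m$. The loss is in the harmful direction: the empirical gap understates the true one.

**Theorem 5.1.** *Let $\phi(x)=x$, $k=3$ and $D=5$. There are classes $\mathcal F,\mathcal G$ with Lipschitz constants at most $C$, a distribution $p_{data}=p_{g_0}$ with $g_0\in\mathcal G$, and a discriminator $f^*\in\mathcal F$ with the following properties. None of them depends on $n$ or $m$, and $\mathcal F$ is closed under $f\mapsto1-f$. For all $n\ge1$ and $m\ge16$, we have $\mathcal E_X=0$ and*

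$$E\Big[\sup_g\widehat{\mathcal R}_{g(Z)}(\mathcal F)+\widehat{\mathcal R}_Z(\mathcal G)\Big]\le\frac C{\sqrt m}.\tag{6}$$

*Nevertheless, some $\hat g\in\mathcal G$ chosen from $Z$ satisfies*

$$E\,\widehat{DG}(f^*,\hat g)\le\frac C{\sqrt m},\qquad DG(f^*,\hat g)=d_{\mathcal F,\phi}(p_{data},p_{\hat g})\ge\frac{c\Lambda_m}{\sqrt m}\quad\text{for every }Z.\tag{7}$$

Thus the fixed-pair bound is false for trained pairs, and $\Lambda_m$ in Theorem 4.1 cannot be replaced by $o(\Lambda_m)$. The whole trade-off in the chain rule is optimal as well.

**Proposition 5.1.** *Let $K\ge2$ be an integer and $m\ge2K^2$. Suppose that $b(\mathcal F(T))\le A\,b(T)+B\sup_tb(\mathcal F(t))$ holds for all $D$, all $T\subset(\mathbb R^D)^m$ and all 1-Lipschitz classes. Then $A\ge K/4$ or $B\ge J_K/24$.*

*Proof.* Let $q=\lfloor\log(m/2)/(2\log K)\rfloor$, so that $q\ge J_K/6$. Choose disjoint blocks $I_1,\dots,I_q\subset\{1,\dots,m\}$ of sizes $N_j=K^{2j}$. For $s\in\{\pm1\}^m$, let $s_{<j}$ be its restriction to the first $j-1$ blocks. Take orthonormal vectors indexed by these prefixes. For $i\in I_j$ and $\|y\|_2\le1$, put

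$$t(s)_i=(3i,\ e_{s_{<j}}/N_j),\qquad f_s(3i,y)=s_i\langle y,e_{s_{<j}}\rangle.$$

For unused $i$, put $t(s)_i=(3i,0)$ and $f_s(3i,0)=0$. Each $f_s$ is 1-Lipschitz and has a 1-Lipschitz extension to the whole space. Let $T=\{t(s)\}$ and $\mathcal F=\{f_s\}$.

Block $j$ has at most $2^{2N_{j-1}}$ prefixes. Massart's finite-class bound therefore gives $b(T)\le\sum_j2\sqrt{N_{j-1}/N_j}=2q/K$.

Suppose that $s'$ first differs from $s$ in block $l$. Then $f_{s'}(t(s))$ equals $s_i/N_j$ on the earlier blocks, has $\ell_1$ norm $1$ on block $l$, and vanishes on the later blocks. Hence $b(\mathcal F(t(s)))\le1+\sum_jN_j^{-1/2}\le2$.

Choosing $s'=s=\epsilon$ gives $b(\mathcal F(T))\ge q$. So $q\le2Aq/K+2B$, which proves the claim. $\square$

## 6 CONCLUSION

We extended the generalization error bound of the duality gap to trained pairs and unbounded noise. The worst-case cost of this extension is of order $\log m/\log\log m$, and the chain rule behind it is optimal along its entire trade-off.

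Our lower bound uses a linear $\phi$ and specially constructed classes. One further question is whether a strictly concave $\phi$ lowers the cost near equilibrium. Another is which natural classes avoid it entirely.

## A THE PROOF OF THEOREMS

### A.1 THE PROOF OF LEMMA 4.1

We use the Bednorz–Latała theorem, combined with the majorizing measure theorem, in the following form.

**Fact.** *Let $S\subset\mathbb R^N$ be finite. There are decompositions $s=s'+s''$ and nested partitions $\mathcal A_\ell$ of $S$, with $|\mathcal A_0|=1$ and $|\mathcal A_\ell|\le2^{2^\ell}$, such that every $s\in S$ satisfies*

$$\|s'\|_1+\sum_{\ell\ge0}2^{\ell/2}\Delta_\ell(s)\le Cb(S).$$

*Here $\Delta_\ell(s)$ is the Euclidean diameter of the set of $x''$, as $x$ ranges over the cell of $\mathcal A_\ell$ containing $s$.*

By scaling, assume $L_{\mathcal F}=1$. We may also assume that $\mathcal F$ and $T$ are finite: there are finitely many sign vectors, and passing to subsets only decreases $b$. Write $R(t)=b(\mathcal F(t))$.

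For $p\ge1$, define the norm

$$\|a\|_{(p)}=\min\{\|a_1\|_1+\sqrt p\,\|a_2\|_2:a=a_1+a_2\}.$$

Hoeffding's inequality gives

$$P\big(\langle\epsilon,a\rangle>6\|a\|_{(p)}\big)\le e^{-18p}.\tag{8}$$

**Step 1: covering a box.** Let $\alpha\in[0,\infty)^m$. We claim that $\prod_i[-\alpha_i,\alpha_i]$ has Euclidean nets $\mathcal N_\ell(\alpha)$, of radii $e_\ell(\alpha)$, such that

$$\mathcal N_0(\alpha)=\{0\},\qquad|\mathcal N_\ell(\alpha)|\le2^{5\cdot2^\ell},\qquad\sum_{\ell\ge0}2^{\ell/2}e_\ell(\alpha)\le C\|\alpha\|_1.\tag{9}$$

Assume $\alpha\ne0$, sort it in decreasing order, and pad it with zeros. Take $e_0=\|\alpha\|_2$. For $\ell\ge1$, put $p=2^\ell$ and $\lambda=\max_{i\le p}\alpha_i(i/p)^2$. Round the first $p$ coordinates toward zero to multiples of $\lambda$, and set the others to zero. The number of outcomes is at most

$$\prod_{i\le p}3(p/i)^2\le(3e^2)^p\le2^{5p}.$$

The error is at most $e_\ell:=\sqrt p\,\lambda+(\sum_{i>p}\alpha_i^2)^{1/2}$. With $A_h=2^h\alpha_{2^h}$, grouping the indices dyadically gives

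$$2^{\ell/2}e_\ell\le4\sum_{h\le\ell}2^{h-\ell}A_h+\sum_{h\ge\ell}2^{(\ell-h)/2}A_h.$$

Since $\sum_hA_h\le2\|\alpha\|_1$, summing over $\ell$ proves (9).

**Step 2: choosing representatives.** Apply the Fact to $T$, and put $\alpha(t)=(\|t_i'\|_2)_{i\le m}$. For every $f$, the vector $f(t'')-f(t)$ lies in the box with half-widths $\alpha(t)$. In particular,

$$\|f(t)-f(t'')\|_1\le Cb(T).\tag{10}$$

Define

$$\eta_\ell(t)=\Delta_\ell(t)+e_\ell(\alpha(t)),\qquad\kappa_\ell(t)=R(t)+K2^{\ell/2}\eta_\ell(t).$$

The Fact and (9) give

$$\sum_\ell2^{\ell/2}\eta_\ell(t)\le Cb(T).\tag{11}$$

In each cell of $\mathcal A_\ell$, choose a representative $\tau$ that minimizes $\kappa_\ell$. For $t$ in this cell, $\|f(t'')-f(\tau'')\|_2\le\Delta_\ell(\tau)$. Approximate $f(\tau'')-f(\tau)$ by some $v\in\mathcal N_\ell(\alpha(\tau))$. Then

$$\|f(t'')-f(\tau)-v\|_2\le\eta_\ell(\tau),\qquad\kappa_\ell(\tau)\le\kappa_\ell(t).\tag{12}$$

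Next apply the Fact to each set $\mathcal F(\tau)$, and select one point $x''$ from each cell. This gives maps $\pi^\tau_\ell$ with at most $2^{2^\ell}$ values, and one value when $\ell=0$. For all $s\in\mathcal F(\tau)$ they satisfy

$$\|s-\pi_\ell^\tau s\|_{(2^\ell)}\le CR(\tau),\qquad\sum_{\ell\ge1}2^{\ell/2}\|\pi_\ell^\tau s-\pi_{\ell-1}^\tau s\|_2\le CR(\tau).\tag{13}$$

**Step 3: a chain that rarely changes its representative.** Let $r=\lfloor2\log_2K\rfloor$ and $q=\lceil(\log_2m)/r\rceil$. Then $2^{r/2}\le K$, $q\le J_K$ and $2^{qr}\ge m$.

Fix $(f,t)$. For $0\le\ell\le qr$, put $\bar\ell=r\lfloor\ell/r\rfloor$. Take $\tau$ and $v$ from (12) at level $\bar\ell$, and define

$$x_\ell=\pi_\ell^\tau(f(\tau))+v.$$

As $(f,t)$ varies, $x_\ell$ takes at most $2^{7\cdot2^\ell}$ values, and $x_0$ takes one. Since $2^{\ell/2}\le K2^{\bar\ell/2}$, (12) and (13) imply

$$\|f(t'')-x_\ell\|_{(2^\ell)}\le2^{\ell/2}\eta_{\bar\ell}(\tau)+CR(\tau)\le C\kappa_{\bar\ell}(\tau)\le C\kappa_{\bar\ell}(t).\tag{14}$$

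For $jr<\ell<(j+1)r$, the points $x_{\ell-1}$ and $x_\ell$ share $\tau$ and $v$. By (13), the norms $\|x_\ell-x_{\ell-1}\|_{(2^\ell)}$ of these links sum to at most $CR(\tau)\le C\kappa_{jr}(t)$.

For $\ell=jr$ with $j\ge1$, use (14) at $\ell$ and $\ell-1$, together with $\|\cdot\|_{(2p)}\le\sqrt2\|\cdot\|_{(p)}$. This bounds the link by $C\kappa_{jr}(t)+C\kappa_{(j-1)r}(t)$.

Finally, $\|\cdot\|_1\le\|\cdot\|_{(2^{qr})}$ on $\mathbb R^m$. Combining these bounds with (10), (11) and (14), we get

$$\|f(t)-x_{qr}\|_1+\sum_{\ell=1}^{qr}\|x_\ell-x_{\ell-1}\|_{(2^\ell)}\le Cb(T)+C\sum_{j=0}^q\kappa_{jr}(t)\le C\big(J_KR(t)+Kb(T)\big).$$

There are at most $2^{14\cdot2^\ell}$ possible links at level $\ell$. By (8) and a union bound, with probability at least $1/2$ all links at all levels satisfy

$$\langle\epsilon,x_\ell-x_{\ell-1}\rangle\le6\|x_\ell-x_{\ell-1}\|_{(2^\ell)}.$$

On this event, for an absolute constant $C_1$,

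$$Y:=\max_{f,t}\big[\langle\epsilon,f(t)-x_0\rangle-C_1J_KR(t)\big]\le C_1Kb(T).$$

**Step 4: passing to the mean.** Let $\sigma=\max_{f,t}\|f(t)-x_0\|_2$. Resampling $\epsilon_i$ decreases $Y$ by at most $2|(f(t)-x_0)_i|$, where $(f,t)$ is a maximizer. The Efron–Stein inequality therefore gives $\operatorname{Var}Y\le4\sigma^2$. By Chebyshev's inequality, $EY\le C_1Kb(T)+3\sigma$.

The representative at level $0$ minimizes $\kappa_0$ over all of $T$. So (10), (11) and (14) with $\ell=0$ give

$$\sigma\le C\min_tR(t)+CKb(T).$$

The term $C\min_tR(t)$ is absorbed by increasing the coefficient of $J_KR(t)$. Since $E\langle\epsilon,x_0\rangle=0$, this proves (3). $\square$

### A.2 THE PROOF OF THEOREM 4.1

Symmetrization, contraction and McDiarmid's inequality give, with probability at least $1-\delta/2$,

$$\sup_f\Big|E\phi(f(x))-\frac1n\sum_i\phi(f(x_i))\Big|\le C\rho\,\mathcal E_X.\tag{15}$$

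Put $\psi(y)=\phi(1-y)$ and $\nu(h)=E\psi(h(z))-\frac1m\sum_i\psi(h(z_i))$. Fix a class $\mathcal H\subset\mathcal F\circ\mathcal G$, and let $L=L_{\mathcal F}L_{\mathcal G}$. For either sign, symmetrization and contraction give $E\sup_h\pm\nu(h)\le2\rho E\widehat{\mathcal R}_Z(\mathcal H)$.

As functions of $Z\in\mathbb R^{mk}$, the suprema $\sup_h\pm\nu(h)$ are $\rho L/\sqrt m$-Lipschitz, and $\widehat{\mathcal R}_Z(\mathcal H)$ is $L/\sqrt m$-Lipschitz. Gaussian concentration yields, with probability at least $1-\delta/4$,

$$\sup_{h\in\mathcal H}|\nu(h)|\le2\rho\widehat{\mathcal R}_Z(\mathcal H)+C\rho\,\mathcal E_Z.\tag{16}$$

Take $\mathcal H=\mathcal F\circ\mathcal G$ and apply (4) to $T=\{g(Z):g\in\mathcal G\}$. Since $|DG-\widehat{DG}|\le2\sup_{f,g}|V-\widehat V|$, we obtain (2). For $m\ge16$ we have $\Lambda_m\ge e$ and $\log\Lambda_m\ge\frac12\log\log m$. So $K=\Lambda_m$ gives $J_K\le3\Lambda_m$.

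For a fixed pair, it is enough to apply (16) to $\mathcal F\circ g^*$ and to $f^*\circ\mathcal G$. The first class has complexity $\widehat{\mathcal R}_{g^*(Z)}(\mathcal F)$. The second has complexity at most $2C_0L_{\mathcal F}\widehat{\mathcal R}_Z(\mathcal G)$, by (4) for a single outer function with $K=2$. $\square$

### A.3 THE PROOF OF THEOREM 4.2

Write $r_g(Z)=\widehat{\mathcal R}_{g(Z)}(\mathcal F)$ and $A=2C_0\rho J_K$. Define

$$\Psi(Z)=\sup_{f,g}\big[\nu(f\circ g)-Ar_g(Z)-A\mathcal R_{m,p_g}(\mathcal F)\big].$$

Let $Z'$ be an independent copy of $Z$, and let $r_g(Z,Z')=\frac1mb(\mathcal F(g(Z),g(Z')))$, computed on all $2m$ points. This quantity does not change when $z_i$ and $z_i'$ are exchanged. It also satisfies

$$\max\{r_g(Z),r_g(Z')\}\le r_g(Z,Z')\le r_g(Z)+r_g(Z').$$

Write $h=\psi\circ f\circ g$. Jensen's inequality and random exchanges give

$$\begin{aligned}E\Psi&\le E\sup_{f,g}\Big[\frac1m\sum_i\epsilon_i\big(h(z_i')-h(z_i)\big)-Ar_g(Z,Z')\Big]\\&\le2E\sup_{f,g}\Big[\frac1m\sum_i\epsilon_ih(z_i)-\frac A2r_g(Z)\Big]\le2C_0K\rho L_{\mathcal F}\mathcal R_{m,p_z}(\mathcal G).\end{aligned}$$

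The last step applies (3) to $\psi\circ\mathcal F$ and uses the contraction inequality $b((\psi\circ\mathcal F)(t))\le\rho\,b(\mathcal F(t))$.

The function $\Psi$ is $(\rho+A)L_{\mathcal F}L_{\mathcal G}/\sqrt m$-Lipschitz. Apply Gaussian concentration, repeat the argument with $-\psi$, and add (15). This proves the first claim. By (1),

$$d_{\mathcal F,\phi}(p_{data},p_{g^*})\le\sup_fV(f,g^*)-V(f^*,g_0)\le\sup_f\widehat V(f,g^*)-\widehat V(f^*,g_0)+\mathcal E(g^*)+\mathcal E(g_0),$$

which implies (5). $\square$

### A.4 THE PROOF OF PROPOSITION 4.1

Consider networks with $\bar H$ layers, at most $p$ weights, and spectral bounds whose product is $L$. For $0<\eta\le1$, cover each matrix ball at relative radius $\eta/\bar H$. Replacing the matrices one at a time shows that a set of at most $(3\bar H/\eta)^p$ networks approximates every network within $\eta L\|x\|_2$ at every input $x$. For $\mathcal F$, Dudley's integral now gives

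$$\widehat{\mathcal R}_X(\mathcal F)\le CL_{\mathcal F}B_X\sqrt{d_f^2H\log(3H)/n}.$$

For $\mathcal F\circ\mathcal G$, take $\bar H=H+H'$, $L=L_{\mathcal F}L_{\mathcal G}$ and $\eta=1/k$. Each $\nu(h)$ is sub-Gaussian with parameter $\rho L/\sqrt m$. So the expected maximum of $|\nu|$ over the net is at most $C\rho L\sqrt{p\log(3k\bar H)/m}$.

Let $\zeta^2=\frac1m\sum_i\|z_i\|_2^2$, so that $E\zeta\le\sqrt k$. Let $\tilde h$ be the approximation of $h$ in the net. The remainders $\psi\circ h-\psi\circ\tilde h$ have empirical $L^2$ norm at most $\rho L\zeta/k$. For $\eta\le1/k$, their covering number at radius $\eta\rho L\zeta$ is at most $(3\bar H/\eta)^{2p}$. By symmetrization and Dudley's integral, they contribute at most

$$C\rho L\sqrt{k/m}\int_0^{1/k}\sqrt{p\log(3\bar H/\eta)}\,d\eta\le C\rho L\sqrt{p\log(3k\bar H)/m}.$$

Gaussian concentration and (15) complete the proof. $\square$

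### A.5 THE PROOF OF THEOREM 5.1

The construction has infinitely many levels. At each level the generator outputs a fingerprint of its choices at the earlier levels. A discriminator is active only where its own fingerprint matches.

**Step 1: cells and fingerprints.** Apply the Gaussian distribution function to each coordinate of $z$. The resulting point $u=u(z)$ is uniform on $(0,1)^3$. For $j\ge1$, split the cube $Q_j=(2^{-j},2^{1-j})^3$ into a family $\mathcal I_j$ of $N_j=(j!)^{12}$ equal open cubes, called cells. Each has volume $v_j=8^{-j}/N_j$. Put $a_j=8^{j/2}(j!)^{-6}$. Then

$$a_jN_j\sqrt{v_j}=1,\qquad a_j^28^{-j}=1/N_j,\qquad\sup_jj^4a_jv_j^{-1/3}<\infty.\tag{17}$$

On each cell $I$, take translated and dilated copies $\chi_I,\beta_I$ of two fixed Lipschitz functions:

- $\chi_I$ takes values in $[0,1]$, vanishes on the boundary, and equals $1$ on the concentric cube of half the side.
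- $\beta_I$ takes values in $[-1,1]$, is supported on that smaller cube, has integral zero, and is not identically zero.

Let $s$ assign a sign $s_I$ to every cell, and let $s_{<j}$ be its restriction to the levels below $j$. For $I\in\mathcal I_j$, choose fingerprints $h_I(s_{<j})\in\{0,\dots,j^4-1\}$ such that

$$s_{<j}\ne t_{<j}\quad\Longrightarrow\quad\#\{I\in\mathcal I_j:h_I(s_{<j})=h_I(t_{<j})\}\le2N_j/j^4.\tag{18}$$

For $j=1$ there is nothing to check. For $j\ge2$, choose all values independently and uniformly. There are at most $2^{4N_{j-1}}$ pairs of prefixes. By Chernoff's bound, each violates (18) with probability at most $e^{-N_j/(3j^4)}\le e^{-85N_{j-1}}$. So a valid choice exists.

**Step 2: the two classes.** Let $\theta\in[0,1]^{\mathbb N}$. For $u\in I\in\mathcal I_j$ and $y,w\in\mathbb R$, define

$$y_s(u)=a_jh_I(s_{<j})\chi_I(u),\qquad w_\theta(u)=a_j\theta_j\chi_I(u),\qquad G_s(u,y)=\big(a_j-|y-y_s(u)|\big)_+,$$

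$$F_s(u,y,w)=s_I\beta_I(u)G_s(u,y)+|\beta_I(u)|\min\{G_s(u,y),|w|\}.$$

Set $y_s$, $w_\theta$ and $F_s$ to zero when $u$ lies in no cell. By (17) and $0\le G_s\le a_j$, these three functions are $C$-Lipschitz over each cell. They vanish on cell boundaries, so they are $C$-Lipschitz everywhere.

Let $g_{t,\theta}(z)=(u,y_t(u),w_\theta(u))$, and put

$$\mathcal G=\{g_{t,\theta}\}\cup\{0\},\qquad\mathcal F=\{\tfrac12\pm F_s\}\cup\{\tfrac12\},\qquad p_{data}=\delta_0,\qquad f^*=\tfrac12.$$

We have $B_X=0$ and $F_s(0)=0$. Hence $\mathcal E_X=0$, and

$$DG(f^*,g)=d_{\mathcal F,\phi}(p_{data},p_g)=\sup_s|EF_s(g(z))|,\qquad\widehat{DG}(f^*,g)=\sup_s\Big|\frac1m\sum_iF_s(g(z_i))\Big|.$$

On the support of $\beta_I$, the difference $|y_t-y_s|$ is either $0$ or at least $a_j$. So for $u\in I\in\mathcal I_j$,

$$F_s(g_{t,\theta}(z))=a_j\mathbf 1\{h_I(s_{<j})=h_I(t_{<j})\}\big(s_I\beta_I(u)+\theta_j|\beta_I(u)|\big).\tag{19}$$

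**Step 3: a bound uniform in $s$.** Write $u_i=u(z_i)$. Let the weights $\omega_i$ be either all equal to $1$ or independent random signs. Put

$$S_I=\sum_i\omega_i\beta_I(u_i),\qquad S_I'=\sum_i\omega_i|\beta_I(u_i)|,$$

and suppose that $U_I\ge|S_I|+\theta_j|S_I'|$ for $I\in\mathcal I_j$. Split the sum in (19) at the first level where $s$ and $t$ differ. The earlier levels do not depend on $s$. At the later levels, use (18) and the Cauchy–Schwarz inequality. This gives

$$\sup_s\Big|\sum_i\omega_iF_s(g_{t,\theta}(z_i))\Big|\le\sum_ja_j\Big|\sum_{I\in\mathcal I_j}(t_IS_I+\theta_jS_I')\Big|+M,\tag{20}$$

where

$$M=\sup_jW_j+\sum_j\frac{a_j\sqrt{2N_j}}{j^2}\Big(\sum_{I\in\mathcal I_j}U_I^2\Big)^{1/2},\qquad W_j=a_j\sum_{I\in\mathcal I_j}U_I.$$

Both choices of $U_I$ below have two properties:

- $EU_I^2\le Cmv_j$ for $I\in\mathcal I_j$.
- Resampling one pair $(u_i,\omega_i)$ changes $W_j$ by at most $4a_j$, and changes it only if the old or new point lies in $Q_j$.

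By (17) and the Efron–Stein inequality, these give $EW_j\le C\sqrt m$ and $\operatorname{Var}W_j\le16m/N_j$. Therefore

$$EM\le C\sqrt m+\sum_j4\sqrt{m/N_j}+C\sqrt m\sum_jj^{-2}\le C\sqrt m.\tag{21}$$

**Step 4: the complexities.** Let $m_j$ be the number of sample points in $Q_j$. By (17), $E[a_j\sqrt{m_j}]\le\sqrt{m/N_j}$.

Take random signs $\omega_i$ and $U_I=|S_I|+|S_I'|$. Then $EU_I^2\le4mv_j$, and $M$ does not depend on $(t,\theta)$. Given $Z$, the first term on the right of (20) has mean at most $2\sum_ja_j\sqrt{m_j}$ for every $(t,\theta)$. The complexity of $\mathcal F$ at the zero generator is zero. Hence $E\sup_g\widehat{\mathcal R}_{g(Z)}(\mathcal F)\le C/\sqrt m$.

For $\mathcal G$, treat the outputs $u$, $w_\theta$ and $y_t$ separately. On $Q_j$ with $j\ge2$, there are at most $2^{2N_{j-1}}$ functions $y_t$, each bounded by $j^4a_j$. On $Q_1$ they vanish. Massart's bound gives

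$$mE\widehat{\mathcal R}_Z(\mathcal G)\le\sqrt{3m}+\sum_j\sqrt{m/N_j}+C\sum_{j\ge2}j^4\sqrt{mN_{j-1}/N_j}\le C\sqrt m,$$

because $N_{j-1}/N_j=j^{-12}$. This proves (6).

**Step 5: the trained generator.** Now take $\omega_i=1$. For $I\in\mathcal I_j$, set

$$t_I=-\operatorname{sign}(S_I),\qquad\theta_j=E|S_I|/ES_I'\in[0,1],$$

with $\operatorname{sign}(0)=1$. The number $\theta_j$ is deterministic and is the same for all cells of level $j$. Let $\hat g=g_{t,\theta}$.

Take $U_I=|S_I|+\theta_jS_I'$. We have $ES_I^2\le mv_j$ and

$$E(\theta_jS_I')^2\le\operatorname{Var}S_I'+(E|S_I|)^2\le2mv_j,$$

so (21) applies. The $j$-th summand in (20) is the absolute value of $a_j\sum_I(\theta_jS_I'-|S_I|)$. This variable has mean zero. By the same Efron–Stein argument, its variance is at most $16m/N_j$. Summing over $j$ gives $E\widehat{DG}(f^*,\hat g)\le C/\sqrt m$.

For the true gap, take $s=t$ in (19) and integrate over fresh noise. Each $\beta_I$ has mean zero, so for every sample

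$$DG(f^*,\hat g)\ge\frac1m\sum_ja_j\sum_{I\in\mathcal I_j}\theta_jES_I'=\frac1m\sum_ja_j\sum_{I\in\mathcal I_j}E|S_I|.$$

If $mv_j\ge1$, then $ES_I^2\ge cmv_j$ and $ES_I^4\le4(mv_j)^2$. Hölder's inequality gives

$$E|S_I|\ge\frac{(ES_I^2)^{3/2}}{(ES_I^4)^{1/2}}\ge c\sqrt{mv_j}.$$

By (17), each such level contributes at least $c/\sqrt m$. The condition $mv_j\ge1$ reads $8^j(j!)^{12}\le m$, and for $m\ge16$ it holds for at least $c\log m/\log\log m$ levels. This proves (7). $\square$
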